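# Toward Minimax Data-Aware Covariance Matrix Estimation on Compressed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the covariance matrix $C$ of $n$ vectors in $\mathbb R^d$ that are held by $g$ remote sites and compressed to $O(nm)$ words. Suppose that $\|x_i\|_2\le\tau$ and $\|x_i\|_1\le\varphi\|x_i\|_2$. The weighted sampling estimator of Chen, Lyu and King benefits from a small $\varphi$, but its error decays only as $n^{-1/2}$. Distributed matrix sketches decay as $n^{-1}$, but their guarantees do not benefit from $\varphi$. We give a one-pass unbiased estimator with spectral error $O(\tau^2\varphi\sqrt{gd}/(nm))$, which can be polynomially smaller than both bounds at once. We also determine the minimax error of arbitrary interactive protocols using $N$ bits. With $r=\tau^2/\|C\|_2$, it equals, up to a factor $\log^{3/2}d$,
$$\min\Big\{\|C\|_2,\ \frac{\tau^2\varphi}{\sqrt{NK}}\Big\},\qquad K=\max\Big\{\frac N{gd},\ \min\Big\{r,\ \varphi\sqrt r+\frac Nn\Big\}\Big\}.$$
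When $\|C\|_2$ is unconstrained, our upper and lower bounds agree up to constants over a wide range of parameters.

## 1. Introduction

Principal component analysis, discriminant analysis and many other procedures begin with a covariance matrix. When the observations originate at remote sites, moving them to a fusion center is often the dominant expense. For $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, forming $C=\frac1nXX^T$ from the raw data requires $nd$ words of communication. We ask how accurately $C$ can be recovered from $O(nm)$ words, where $m\ll d$, without statistical assumptions.

Chen et al. (2017) study this question for $g\ll n$ sites. They keep $m$ entries of each vector, sampled according to their magnitudes. Their main theorem bounds the spectral error by $\frac23R\log(2d/\delta)+\sqrt{2\sigma^2\log(2d/\delta)}$ for explicit data-dependent $R$ and $\sigma^2$. If $\|x_i\|_2\le\tau$ and $\|x_i\|_1\le\varphi\|x_i\|_2$, it gives
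$$\widetilde O\Big(\frac{\tau^2}n+\frac{\tau^2\varphi^2}{nm}+\tau\varphi\sqrt{\frac{\|C\|_2}{nm}}+\frac{\tau^2\varphi}{m\sqrt n}+\frac{\tau^2}{\sqrt{nm}}\Big).\tag{1}$$
The parameter $\varphi\in[1,\sqrt d]$ is small when a few entries dominate each vector.

We retain their setting, total communication, single pass and unbiasedness. The difference is that a site may pool its budget over its vectors, so its message need not consist of $m$ entries of each. Our contributions are the following.

- First, we construct an estimator whose error bound, for every data matrix, is $O(\sqrt{d/n_0})$ times that of Chen et al. when each site holds at least $n_0\ge d$ vectors. Bound (1) is replaced by the single term $\tau^2\varphi\sqrt{gd}/(nm)$.
- Second, this term improves the best published distributed sketching bound we know of (Huang et al., 2021) by a factor $\sqrt{d\log d}/\varphi$.
- Third, we find the minimax error in all the parameters of (1), up to logarithms, for every $g$ from $1$ to $n$.
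- Finally, we show that a factor $\sqrt{\log(ed/\varphi^2)}$ is both necessary and sufficient in a wide range when communication is counted in bits.

Section 2 discusses earlier work. Section 3 presents the method and its guarantees, and Section 4 concludes. All proofs appear in the appendix.

## 2. Related Work

One line of work compresses each vector separately. Azizyan et al. (2015) use independent random projections, and Pourkamali-Anaraki & Becker (2017) sample uniformly after a Hadamard transform. Chen et al. (2017) make the sampling data-aware. The journal version (Chen et al., 2020) has the same main bound. All these bounds decay as $n^{-1/2}$.

A second line summarizes many vectors jointly, as in Frequent Directions (Liberty, 2013). For $g$ sites and $N\ge gd$ words, the singular value sampling of Huang et al. (2021) has error $O(\tau^2d\sqrt{g\log d}/N)$. They also prove a lower bound for deterministic protocols. Alternatively, each site can randomly round the entries of its local covariance matrix, following Arora et al. (2006), which gives $\widetilde O(\tau^2\varphi^2\sqrt{gd}/N)$. These two bounds suit the endpoints $\varphi=\sqrt d$ and $\varphi=O(1)$. Our subject is the range between them and its interaction with $\|C\|_2$ and $n$.

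Several of our ingredients are known.

- Gupta & Sidford (2018) analyze $\ell_1$ sampling of numerically sparse vectors, and Braverman et al. (2021) combine it with column sampling for matrix products. Our first stage is a streaming relative of this construction and of Maurey's empirical method. It uses stratified sampling (Kitagawa, 1996), and it removes bias with two independent copies, as in Krishnamurthy et al. (2014).
- Correcting a coarse estimate by a sketch of its residual appears in Zandieh et al. (2025), and is related to quantization with side information (Mayekar et al., 2021). For sign measurements see Plan & Vershynin (2013). For two-sided transform sketches of matrix products see Uffenheimer & Weinstein (2026).
- Communication lower bounds of order $\sqrt g$ are familiar from frequency estimation (Woodruff & Zhang, 2012). One of our hard instances uses the decomposition of a matrix by column patterns due to Lupanov (1956).

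## 3. Our Approach

We fix notation, describe the estimator, and then state its guarantees and costs.

### 3.1. Preliminaries

Let $d\ge2$. Site $j\in[g]$ holds the $n_j$ vectors indexed by $I_j$. Define
$$A_j=\sum_{i\in I_j}x_ix_i^T,\qquad \Lambda_j=\sum_{i\in I_j}\|x_i\|_1\|x_i\|_2,$$
so that $C=\frac1n\sum_jA_j$. Centering the data costs only $gd$ further words.

For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. A word holds a real number or an index. The sites and the center share random bits at no cost.

We use the following random rounding $Q_s(v)\in\mathbb Z^d$, defined for an integer $s\ge1$ and $\|v\|_1\le s$. Lay intervals of lengths $|v_1|,\dots,|v_d|$ end to end, starting at $0$. Draw one independent uniform point from each of the cells $[0,1),\dots,[s-1,s)$. The $k$-th entry of $Q_s(v)$ is $\operatorname{sign}(v_k)$ times the number of points in the $k$-th interval.

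### 3.2. Method and Algorithm

With $B$ words, weighted sampling produces a *pilot* within about $\Lambda_j/\sqrt B$ of $A_j$ in Frobenius norm. The residual may be concentrated in a few directions, so its spectral norm can be equally large. The site therefore also sends $B$ random linear measurements of $A_j$. By linearity, the center can convert them into measurements of the residual. The resulting correction spreads the error over all directions and gains a further factor $\sqrt{d/B}$.

For $x\neq0$, let $s(x)$ be the least power of two that is at least $\|x\|_1^2/\|x\|_2^2$, and put
$$w(x)=\sqrt{s(x)}\,\|x\|_2^2,\qquad v(x)=\sqrt{s(x)}\,x/\|x\|_2 .$$
Zero vectors are ignored. The shared measurement matrices $G_{jt}\in\mathbb R^{d\times d}$ are of one of two types.

- *Gaussian:* all entries are independent $\mathcal N(0,1)$.
- *Hadamard* ($d$ is a power of two, after padding with zeros): $G_{jt}=(S_jf_{jt})(S_j'f_{jt}')^T$. Here $S_j,S_j'$ are diagonal matrices of random signs, and $f_{jt},f'_{jt}$ are uniformly chosen columns of the $\pm1$ Hadamard matrix, all independent.

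**Algorithm 1.** *Input:* integer budgets $B_j\ge d$. *Output:* $C_e$.

At site $j$:

1. Let $W_j=\sum_{i\in I_j}w(x_i)$, and let $\Delta_j$ be the least number in $2^{\mathbb Z}$ that is at least $W_j/B_j$.
2. For each $s$, take a separate half-line. On it, lay end to end one interval of length $w(x_i)$ for each $x_i$ with $s(x_i)=s$. Cut the half-line into cells of length $s\Delta_j$, and draw one independent uniform point in each cell.
3. For each point that falls in the interval of some $x_i$, create a record $(s,z,z')$, where $z,z'$ are independent copies of $Q_s(v(x_i))$.
4. Send $\Delta_j$, the records, and $y_{jt}=\sum_{i\in I_j}x_i^TG_{jt}x_i$ for $t\in[B_j]$.

At the fusion center:

5. Form $P_j=\sum\Delta_js^{-1/2}zz'^T$, summing over the records of site $j$, and output
$$C_e=\frac1{2n}\sum_j(\widehat A_j+\widehat A_j^T),\qquad \widehat A_j=P_j+\frac1{B_j}\sum_{t=1}^{B_j}\big(y_{jt}-\langle G_{jt},P_j\rangle\big)G_{jt}.\tag{2}$$

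### 3.3. Primary Provable Results

We begin with unbiasedness.

**Theorem 1.** *For either type of measurement, $\mathbb E\,C_e=C$. Site $j$ can execute Algorithm 1 in one pass, storing and sending $O(B_j)$ words.*

The next theorem is our main error bound.

**Theorem 2.** *Let $X$ and its partition among the sites be arbitrary. Let $V^2=\sum_j\Lambda_j^2/B_j^2$, $\delta\in(0,1)$ and $u=\log(4/\delta)$. With Gaussian measurements, with probability at least $1-\delta$,*
$$\|C_e-C\|_2\lesssim\Big(1+\frac ud\Big)\frac{\sqrt{du}}{n}\,V.\tag{3}$$
*With Hadamard measurements, with probability at least $1-\delta$,*
$$\|C_e-C\|_2\lesssim\frac{\sqrt d}{n}\,V\log^{5/2}(4gd/\delta).$$

**Corollary 1.** *Suppose that $\|x_i\|_2\le\tau$ and $\|x_i\|_1\le\varphi\|x_i\|_2$ for all $i$, and that $u\le d$. Take $B_j=\max\{d,mn_j\}$ and Gaussian measurements. The sites send $O(nm+gd)$ words, and with probability at least $1-\delta$,*
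$$\|C_e-C\|_2\lesssim\frac{\tau^2\varphi\sqrt{gd\log(4/\delta)}}{nm}.\tag{4}$$

**Remark 1.** The improvement over Theorem 2 of Chen et al. (2017) holds for each data matrix. Their $\sigma^2$ contains the term $\sum_i 2\|x_i\|_1^2\|x_i\|_2^2/(n^2m^2\alpha(1-\alpha))$, where $0<\alpha<1$. By Cauchy–Schwarz, and with the budgets of Corollary 1,
$$\sigma^2\ge8\sum_j\frac{\Lambda_j^2}{n^2m^2n_j},\qquad\text{whereas}\qquad \frac{dV^2}{n^2}\le\sum_j\frac d{n_j}\cdot\frac{\Lambda_j^2}{n^2m^2n_j}.$$
If all $n_j\ge n_0\ge d$ and $u\le d$, then (3) is $O(\sqrt{d/n_0})$ times their bound, at the same order of communication. Sites with fewer than $d$ vectors may run their algorithm instead. The combined bound is then never worse than theirs by more than a constant.

**Remark 2.** Take $\varphi=d^{1/4}$, $\|C\|_2\asymp\tau^2$ and $d^{3/2}$ words per site. Up to logarithms, bound (1), singular value sampling and entrywise rounding all give $\tau^2g^{-1/2}d^{-1/2}$. Bound (4) gives $\tau^2g^{-1/2}d^{-3/4}$. Budgets of order $d^2$ per site are not of interest, since $A_j$ can then be sent exactly.

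For Gaussian data, Theorem 2 has the following consequence.

**Corollary 2.** *Let the $x_i$ be i.i.d. $\mathcal N(0,\Sigma)$. Put $r_\Sigma=\operatorname{Tr}\Sigma/\|\Sigma\|_2$ and $\varphi_\Sigma=\sum_k\sqrt{\Sigma_{kk}}/\sqrt{\operatorname{Tr}\Sigma}$. With the budgets and measurements of Corollary 1, with probability at least $0.9$,*
$$\frac{\|C_e-\Sigma\|_2}{\|\Sigma\|_2}\lesssim\sqrt{\frac{r_\Sigma}n}+\frac{r_\Sigma}n+\frac{r_\Sigma\varphi_\Sigma\sqrt{gd}}{nm}.$$

We now turn to optimality. Let every site hold $n/g$ vectors. Call $X$ *admissible* if
$$\|x_i\|_2\le\tau,\qquad\|x_i\|_1\le\varphi\|x_i\|_2\quad(i\in[n]),\qquad\|C\|_2\le\lambda,$$
and write $r=\tau^2/\lambda$.

In an *$N$-bit protocol*, the sites write at most $N$ bits in total on a public board. They may use shared and private randomness and any number of rounds. The board and the shared randomness determine the next speaker, termination and the output. This includes free feedback from the center, and places no restriction on bias or computation. Let $\mathcal E(N)$ be the infimum of the spectral errors that such a protocol can guarantee with probability $0.9$ on every admissible $X$.

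**Theorem 3.** *Let $2\le\varphi\le\sqrt d$, $1\le r\le\min\{n,d\}/2$ and $1\le N\le\min\{gd^2,nd\}/1600$. Define*
$$K=\max\Big\{\frac N{gd},\ \min\Big\{r,\ \varphi\sqrt r+\frac Nn\Big\}\Big\},\qquad F=\min\Big\{\lambda,\ \frac{\tau^2\varphi}{\sqrt{NK}}\Big\}.$$
*Then $F\lesssim\mathcal E(N)\lesssim F\log^{3/2}d$. The upper bound needs only one round.*

**Remark 3.** Ignore logarithms, identify $N$ with $nm$, and write each error bound as $\tau^2\varphi/\sqrt{NK}$. A larger $K$ is better.

| Method | $K$ |
|---|---|
| Chen et al. (2017), Corollary 1 | at most $\min\{r,m,\varphi^2\}$ |
| Huang et al. (2021) | $(\varphi^2/d)\cdot N/(gd)$ |
| Entrywise rounding | $\varphi^{-2}\cdot N/(gd)$ |
| Minimax value | $\max\{N/(gd),\ \min\{r,\varphi\sqrt r+m\}\}$ |

In particular, (1) can be polynomially suboptimal even when $g=n$. For $\varphi=m=2$, it loses a factor $r^{1/4}$.

When $r=1$ the constraint on $\|C\|_2$ is vacuous, and we can locate the logarithm.

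**Theorem 4.** *Under the assumptions of Theorem 3, let $r=1$ and $N\ge d\ge220$. Put*
$$L=\log\frac{ed}{\varphi^2},\qquad\ell=\min\Big\{L,\ \varphi^2,\ \max\Big\{1,\frac N{gd}\Big\},\ \log\frac{nd}N\Big\}.$$
*Then*
$$\frac{\tau^2\varphi\sqrt{\ell\,\min\{gd,N\}}}N\lesssim\mathcal E(N)\lesssim\frac{\tau^2\varphi\sqrt{L\,\min\{gd,N\}}}N .$$
*In particular, if $\varphi^2\ge\log d$ and $gd\log d\le N\le nd^{0.99}$, then*
$$\mathcal E(N)\asymp\frac{\tau^2\varphi\sqrt{gd\,\log(ed/\varphi^2)}}N .$$

### 3.4. Computational Complexity

Table 1 lists the costs for equal sites with $B=nm/g\ge d$. With Hadamard measurements, a vector requires two fast transforms, $B$ multiplications, and $O(d+B\log d)$ time to update the records. For each site, the center forms $P_j$ in $O(B\varphi^2)$ time and applies two-sided transforms in $O(d^2\log d)$ time. Gaussian measurement matrices are read from the shared randomness as needed.

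*Table 1. Storage, communication and time.*

| Method | Storage | Communication | Time |
|---|---|---|---|
| No compression | $O(nd+d^2)$ | $O(nd)$ | $O(nd^2)$ |
| Chen et al. (2017) | $O(nm+d^2)$ | $O(nm)$ | $O(nd+nm\log d+nm^2)$ |
| Algorithm 1, Hadamard | $O(nm+d^2)$ | $O(nm)$ | $O((nB+gd^2)\log d+nm\varphi^2)$ |
| Algorithm 1, Gaussian | $O(nm+d^2)$ | $O(nm)$ | $O(nBd^2)$ |

The gain in accuracy thus costs time at the sites. Treating batches of vectors as separate sites trades one against the other.

## 4. Conclusion

Data-aware sampling followed by a linear correction achieves an $n^{-1}$ rate and a linear dependence on $\varphi$, in one pass and without bias. The lower bounds identify when this is optimal and what the optimal rate is elsewhere. It remains open to remove the logarithmic gap in Theorem 3, and to attain (4) in time nearly linear in the input size.

## Appendix

### A. Tools and Lemmas

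We use four standard facts.

**(T1)** If $\xi_i$ are independent Euclidean random vectors with $\|\xi_i\|\le a_i$, then $\|\sum_i(\xi_i-\mathbb E\xi_i)\|\le(1+\sqrt{2t})(\sum_ia_i^2)^{1/2}$ with probability at least $1-e^{-t}$. This is McDiarmid's inequality combined with the second-moment bound on the mean.

**(T2)** If $\xi_i$ are independent centered scalars with $\psi_1$-norms at most $a_i$, then $|\sum_i\xi_i|\lesssim(t\sum_ia_i^2)^{1/2}+t\max_ia_i$ with probability at least $1-2e^{-t}$. If the $\psi_2$-norms are at most $a_i$, the second term can be dropped. A product of two centered Gaussians has $\psi_1$-norm at most a constant times the product of their standard deviations (Vershynin, 2018, Chapter 2).

**(T3)** The unit sphere of $\mathbb R^d$ has a $\frac14$-net with at most $9^d$ points, and $\|M\|_2\le2\max|\theta^TM\theta'|$, where $\theta,\theta'$ range over such nets (Vershynin, 2018, Chapter 4). Together with (T2), this shows that an $a\times b$ matrix of independent uniform signs has $\|M\|_2^2\lesssim a+b$ with probability at least $0.95$.

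**(T4)** Let $Y_i$ be independent $d\times d$ matrices with $\|Y_i\|_2\le a$, $\|\sum_i\mathbb EY_iY_i^T\|_2\le\nu$ and $\|\sum_i\mathbb EY_i^TY_i\|_2\le\nu$. With probability at least $1-\delta$,
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_2\lesssim\sqrt{\nu\log(2d/\delta)}+a\log(2d/\delta).$$
This is the matrix Bernstein inequality (Tropp, 2015, Chapter 6).

**Lemma 1 (rounding).** *The vector $z=Q_s(v)$ satisfies*
$$\mathbb Ez=v,\quad\|z\|_1\le s,\quad\|z-v\|_2^2\le4s,\quad\operatorname{Cov}(z)\preceq\operatorname{diag}(\min\{2,|v_k|\}).$$
*If $\|v\|_2^2\le s$, then $\|z\|_2^2\le4s$. If $s\le d$, then $z$ can be encoded in $O(s\log(ed/s))$ bits.*

*Proof.* Write $z=\sum_{t\le s}\xi_t$ with independent $\xi_t$. Here $\xi_t=\operatorname{sign}(v_k)e_k$ with probability $p_{tk}$, the length of the overlap of cell $t$ with interval $k$, and $\xi_t=0$ otherwise. The first two claims follow.

A cell contained in one interval contributes deterministically, and each interval meets at most two cells that it does not contain. Hence $|z_k-v_k|\le2$, and $\|z-v\|_2^2\le2\|z-v\|_1\le4s$. Summing $\operatorname{Cov}(\xi_t)\preceq\operatorname{diag}(p_{t1},\dots,p_{td})$ over the non-deterministic cells gives the covariance bound.

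If $\|v\|_2^2\le s$, then
$$\|z\|_2^2\le\sum_k|z_k|(|v_k|+2)\le\sqrt s\,\|z\|_2+2s,$$
so $\|z\|_2\le2\sqrt s$. Finally, $z$ is determined by a multiset of $s$ symbols out of $2d+1$. For $s\le d$ there are $\binom{2d+s}s\le(3ed/s)^s$ of these. ∎

**Lemma 2 (pilot).** *The values of $s$ in the records of site $j$ sum to at most $5B_j$. Put $R_j=A_j-P_j$ and $\rho^2=\sum_j\|R_j\|_F^2/B_j$. With probability at least $1-e^{-u}$,*
$$\rho\le\sqrt{640}\,(1+\sqrt{2u})\,V.$$

*Proof.* We have $s(x)<2\|x\|_1^2/\|x\|_2^2\le2d$. Therefore $W_j\le\sqrt2\Lambda_j$ and $\Delta_j^2\le8\Lambda_j^2/B_j^2$. Also $\|v(x)\|_1\le s(x)=\|v(x)\|_2^2$, so Lemma 1 applies.

Let $c_s$ count the cells that meet the intervals on half-line $s$ of site $j$. The possible values of $s$ sum to less than $4d$, so
$$\sum_ss\,c_s\le W_j/\Delta_j+4d\le5B_j.$$
This proves the first claim.

The interval of $x$ contains $w(x)/(s\Delta_j)=\|x\|_2^2/(\sqrt s\Delta_j)$ points in expectation. Each contributes a matrix with mean $\Delta_j\sqrt s\,xx^T/\|x\|_2^2$. Thus $\mathbb EP_j=A_j$.

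Different cells contribute independently, and a contribution has Frobenius norm at most $4\Delta_j\sqrt s$. At site $j$, the squares of these bounds sum to at most $80\Delta_j^2B_j\le640\Lambda_j^2/B_j$. Apply (T1) to the vector $(P_j/\sqrt{B_j})_{j\le g}$. ∎

**Lemma 3 (sums of sign matrices).** *Let $p$ players hold independent uniform matrices $M_1,\dots,M_p\in\{\pm1\}^{k\times h}$, where $pkh\ge8N+40$. The output $\widehat S$ of any $N$-bit protocol satisfies*
$$\mathbb P\Big(\big\|\widehat S-\textstyle\sum_jM_j\big\|_2\le\frac18\sqrt{p\max\{k,h\}}\Big)\le0.85 .$$

*Proof.* Put $D=pkh$. On the stated event the Frobenius error is at most $\sqrt D/8$. Call the latter event success. It suffices to bound its probability $q$ for each fixing of the random bits.

The transcripts then partition $\{\pm1\}^D$ into at most $2^N$ parts. Each part is a product over the players, because each written bit depends only on the board and on one player's input. Draw $M$ uniformly, and draw $M'$ uniformly from the part containing $M$. Given the part, $M$ and $M'$ are i.i.d. and lead to the same output. By Jensen's inequality, both succeed with probability at least $q^2$. In that case the matrices $U_j=M_j-M_j'$ satisfy $\|\sum_jU_j\|_F\le\sqrt D/4$.

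By Hoeffding's inequality, a Hamming ball of radius $D/4$ has at most $2^De^{-D/8}$ points. Summing over the parts, $M$ and $M'$ are within distance $D/4$ with probability at most $2^Ne^{-D/8}\le e^{-5}<0.01$. Otherwise $\sum_j\|U_j\|_F^2>D$.

Given the part, the $U_j$ are independent and symmetric. Their joint law is therefore unchanged when they are multiplied by independent uniform signs $\epsilon_j$. For fixed $U_j$, the variable $Z=\|\sum_j\epsilon_jU_j\|_F^2$ has $\mathbb EZ=\sum_j\|U_j\|_F^2$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\mathbb P(Z>\mathbb EZ/16)\ge(15/16)^2/3$.

Hence $\|\sum_jU_j\|_F>\sqrt D/4$ with probability at least $0.99\,(15/16)^2/3>0.28$. So $q^2\le0.72$ and $q\le0.85$. ∎

### B. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* For Gaussian $G$ and fixed $R$, we have $\mathbb E[\langle G,R\rangle G]=R$. For Hadamard $G=aa'^T$, the vectors $a,a'$ are independent given $S_j,S_j'$, and each has second moment $I$. Thus $\mathbb E[aa^TRa'a'^T]=R$, even conditionally on the signs. Since $y_{jt}-\langle G_{jt},P_j\rangle=\langle G_{jt},R_j\rangle$, it follows that $\mathbb E[\widehat A_j\mid P_j]=A_j$.

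To work in one pass, the site accumulates the $y_{jt}$ and maintains Steps 1–3 for the vectors seen so far. The point of a cell is drawn only when first needed. On a new vector, the site first updates $W_j$ and $\Delta_j$.

If $\Delta_j$ grows by a factor $2^a$, each new cell is a union of $2^a$ old cells. The site picks one of them uniformly, keeps its point and any associated record, and discards the others. The retained points are independent and uniform in the new cells. The site then appends the new interval and creates its records.

By induction, the state always has the law prescribed in Algorithm 1. By Lemma 2 it occupies $O(B_j)$ words. ∎

*Proof of Theorem 2.* Symmetrization does not increase the spectral norm, so $n\|C_e-C\|_2\le\|E\|_2$, where
$$E=\sum_j\frac1{B_j}\sum_t\big(\langle G_{jt},R_j\rangle G_{jt}-R_j\big).$$
Condition on the pilots. By Lemma 2, $\rho\lesssim\sqrt u\,V$ except with probability $\delta/4$. Since $B_j\ge d$, we also have $\|R_j\|_F/B_j\le\rho/\sqrt d$.

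*Gaussian case.* For unit vectors $\theta,\theta'$, the quantity $\theta^TE\theta'$ is a sum of independent centered variables. Each of the $B_j$ terms from site $j$ has $\psi_1$-norm $\lesssim\|R_j\|_F/B_j$. By (T2), $|\theta^TE\theta'|\lesssim\rho(\sqrt t+t/\sqrt d)$ except with probability $2e^{-t}$.

Take $t=u+2d\log9$ and apply (T3). Except with probability $\delta/2$, we obtain $\|E\|_2\lesssim\rho\sqrt d\,(1+u/d)$. This proves (3).

*Hadamard case.* Put $\omega=\log(4gd/\delta)$. For fixed columns $f,f'$, the vectors $a=S_jf$ and $a'=S_j'f'$ are independent uniform sign vectors. Apply (T1) to $R_j^Ta$, to $R_ja'$, and, given $a$, to $a^TR_ja'$. A union bound over at most $3gd^2$ events shows that, except with probability $\delta/4$, for all $j,f,f'$,
$$\|R_j^Ta\|_2+\|R_ja'\|_2\lesssim\sqrt\omega\,\|R_j\|_F,\qquad|a^TR_ja'|\lesssim\omega\|R_j\|_F .$$

Fix such signs. The matrices $Y_{jt}=\langle G_{jt},R_j\rangle G_{jt}/B_j$ are independent with means $R_j/B_j$. They satisfy $\|Y_{jt}\|_2\lesssim d\omega\|R_j\|_F/B_j\le\sqrt d\,\omega\rho$ and
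$$\|\mathbb EY_{jt}Y_{jt}^T\|_2=\frac d{B_j^2}\big\|\mathbb E\big[\|R_j^Ta\|_2^2\,aa^T\big]\big\|_2\lesssim\frac{d\omega\|R_j\|_F^2}{B_j^2}.$$
The same bound holds for $Y_{jt}^TY_{jt}$. Now (T4), with $\nu\lesssim d\omega\rho^2$, gives $\|E\|_2\lesssim\sqrt d\,\omega^2\rho$ except with probability $\delta/2$. Since $u\le\omega$, the claim follows. ∎

### C. Proofs of the Corollaries

For Corollary 1, $\Lambda_j\le n_j\tau^2\varphi$ gives $V\le\sqrt g\,\tau^2\varphi/m$. Moreover $\sum_jB_j\le nm+gd$.

For Corollary 2, the Cauchy–Schwarz and Minkowski inequalities give
$$\mathbb E\|x\|_1^2\|x\|_2^2\le\big(\mathbb E\|x\|_1^4\;\mathbb E\|x\|_2^4\big)^{1/2}\le3\varphi_\Sigma^2(\operatorname{Tr}\Sigma)^2 .$$
Thus $\mathbb EV^2\le3g\varphi_\Sigma^2(\operatorname{Tr}\Sigma)^2/m^2$. Koltchinskii & Lounici (2017) prove that $\mathbb E\|C-\Sigma\|_2\lesssim\|\Sigma\|_2(\sqrt{r_\Sigma/n}+r_\Sigma/n)$. Apply Markov's inequality to both estimates, and apply (3) conditionally on $X$, each with failure probability $1/30$. ∎

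### D. Upper Bounds in Theorems 3 and 4

Put $b=N/n$, $L=\log(ed/\varphi^2)$ and
$$F_1=\frac{\tau^2\varphi}{\sqrt{N\min\{r,\varphi\sqrt r\}}},\qquad F_2=\frac{\tau^2\varphi}{\sqrt{N\min\{r,b\}}},\qquad F_3=\frac{\tau^2\varphi\sqrt{gd}}N .$$
Then $F\asymp\min\{\lambda,F_1,F_2,F_3\}$. The output zero has error at most $\lambda$. We attain each of the other three terms, up to $\log^{3/2}d$, in one round.

Let $s_0=\lceil\varphi^2\rceil$. An *atom* of $x$ is $(\tau^2/s_0)zz'^T$, where $z,z'$ are independent copies of $Q_{s_0}(\sqrt{s_0}\,x/\tau)$. By Lemma 1, an atom has mean $xx^T$ and Frobenius norm at most $4\tau^2$. It costs at most $c_0\varphi^2L\le c_0d$ bits, for an absolute constant $c_0$.

**The term $F_1$.** Let $T=\lfloor N/(c_0\varphi^2L)\rfloor$. If $T=0$, then $\lambda\le\tau^2/\sqrt r\lesssim F_1\sqrt L$. In that case, and also when $\lambda\le F_1\log d$, output zero.

Otherwise, draw $T$ independent uniform indices from $[n]$ using shared randomness. Their owners send one atom per draw, and the center averages the atoms. Over a uniform index and its rounding, Lemma 1 and $C_{kk}\le\lambda$ give
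$$\mathbb Ezz^T\preceq\frac{s_0}{\tau^2}C+\operatorname{diag}\Big(\frac{\sqrt{s_0C_{kk}}}\tau\Big)\preceq\Big(\frac{s_0}r+\sqrt{\frac{s_0}r}\Big)I .$$
Since $\|z'\|_2^2\le4s_0$, a sampled atom $Y$ satisfies $\|\mathbb EYY^T\|_2\le8\tau^4/\min\{r,\varphi\sqrt r\}$. Its transpose has the same law. By (T4) and $T\gtrsim N/(\varphi^2\log d)$, the error is
$$\lesssim F_1\log d+\tau^2\varphi^2(\log d)^2/N.$$
The inequality $F_1\log d<\lambda$ implies $\varphi\log d/\sqrt N\le r^{-1/2}$, so the second term is at most the first. Hence $\mathcal E(N)\lesssim F_1\log d$.

Whenever $T\ge1$, the same average has mean squared Frobenius error at most $16\tau^4/T$. Together with the output zero for $T=0$, Markov's inequality gives
$$\mathcal E(N)\lesssim\tau^2\varphi\sqrt{L/N}.\tag{5}$$

**The term $F_2$.** Let $c_1$ be a sufficiently large constant. If $b\le c_1\varphi^2\log d$, then $\min\{r,b\}\lesssim\min\{r,\varphi\sqrt r\}\log d$. So $F_1\lesssim F_2\sqrt{\log d}$, and the previous protocol suffices.

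Otherwise there is an integer $s\asymp b/\log d$, with $\varphi^2\le s\le d$, such that two outputs of $Q_s$ fit in $b$ bits. Put $\mu=\tau\varphi/s$. For every vector $x$, its site sends two independent copies $y,y'$ of $\mu Q_s(x/\mu)$. The center averages the matrices $yy'^T$.

Write $\xi=y-x$ and $\xi'=y'-x$. Lemma 1 gives
$$\|\xi\|_2\le2\mu\sqrt s\le2\tau,\qquad\mathbb E\|\xi\|_2^2\le\mu^2s,\qquad\mathbb E\xi\xi^T\preceq2\mu^2I.$$
The centered matrix $Z=yy'^T-xx^T=x\xi'^T+\xi y'^T$ therefore satisfies $\|Z\|_2\le8\tau\mu\sqrt s$ and
$$\mathbb EZZ^T=\mathbb E\|\xi'\|_2^2\;xx^T+\mathbb E\|y'\|_2^2\;\mathbb E\xi\xi^T\preceq\mu^2s\,xx^T+18\tau^2\mu^2I .$$
Its transpose has the same law. By (T4), the error is
$$\lesssim\tau^2\varphi\sqrt{\Big(\frac1r+\frac1s\Big)\frac{\log d}{ns}}+\frac{\tau^2\varphi\log d}{n\sqrt s}\lesssim F_2\log^{3/2}d,$$
where we used $ns\asymp N/\log d$ and $n\ge r$.

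**The term $F_3$.** Let $c_2$ be a sufficiently large constant. If $N<c_2gd$, then (5) gives $\mathcal E(N)\lesssim F_3\sqrt L$. Otherwise set
$$B=\lfloor N/(2g)\rfloor,\qquad T=\lfloor B/(c_0\varphi^2L)\rfloor\ge1,\qquad\rho_0=8\tau^2/\sqrt T.$$

Site $j$ forms $P_j$ by averaging $T$ atoms of independently and uniformly drawn local vectors. It repeats this until $R_j=gA_j/n-P_j$ satisfies $\|R_j\|_F\le\rho_0$. By Markov's inequality, each attempt succeeds with probability at least $3/4$.

The site sends the accepted atoms and $B$ signs. The sign $\epsilon_{jt}$ is that of $\langle G_{jt},R_j\rangle$, flipped independently with probability $(1-\|R_j\|_F/\rho_0)/2$. Here the $G_{jt}$ are Gaussian. Splitting $G_{jt}$ into its component along $R_j$ and an independent remainder shows that
$$\mathbb E[\epsilon_{jt}G_{jt}\mid P_j]=\sqrt{2/\pi}\,R_j/\rho_0.$$
The output
$$\frac1g\sum_j\Big(P_j+\sqrt{\frac\pi2}\,\frac{\rho_0}B\sum_t\epsilon_{jt}G_{jt}\Big)$$
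thus has mean $C$ given the pilots.

For unit $\theta,\theta'$, the variables $\epsilon_{jt}\theta^TG_{jt}\theta'$ are conditionally independent, and their absolute values are those of standard Gaussians. By (T2) and (T3), with probability $0.9$ the error is
$$\lesssim\rho_0\sqrt{d/(gB)}\lesssim F_3\sqrt L.$$

This completes the upper bound of Theorem 3. The bound $\mathcal E(N)\lesssim F_3\sqrt L$ and (5) together give the upper bound of Theorem 4. ∎

### E. Lower Bounds in Theorems 3 and 4

**Reduction.** Let $p\le g$, $k+h\le d$ and $pkh\ge8N+40$. Give each of $p$ players $\lfloor g/p\rfloor$ sites, and hence room for at least $n/(2p)$ vectors. Player $j$ builds vectors in $\mathbb R^k\times\mathbb R^h\subseteq\mathbb R^d$ from a uniform sign matrix $M_j\in\{\pm1\}^{k\times h}$. All unused vectors are zero.

Suppose that the off-diagonal $k\times h$ block of $C$ equals $\kappa\sum_jM_j$, and that $X$ is admissible with probability at least $0.95$. Since $0.95\cdot0.9>0.85$, Lemma 3 gives
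$$\mathcal E(N)\ge\frac\kappa8\sqrt{p\max\{k,h\}}.\tag{6}$$

*Proof of the lower bound in Theorem 3.* Put
$$h_0=\tfrac12\max\{\varphi^2,\varphi\sqrt r\},\qquad D=\max\{400N,rh_0\}.$$
The assumptions imply $2\le h_0\le d/2$ and $D\le\min\{gd^2,nd\}/4$.

*Step 1: a family of instances.* Suppose that real numbers $p,k,h$ satisfy
$$1\le p\le g,\quad r\le k\le\frac d2,\quad h_0\le h\le\frac d2,\quad pk\le\frac n2,\quad pkh=D.\tag{7}$$
We claim that
$$\mathcal E(N)\gtrsim\frac{\tau^2\varphi}{\sqrt{D\min\{k,h\}}}.\tag{8}$$

Round $p,k,h$ down. Then $k\ge r/2$, $h\ge h_0/2$ and $pkh\ge50N\ge8N+40$. Let $q=\lfloor n/(2pk)\rfloor\ge n/(4pk)$, and let $\gamma>0$ be a small constant. For each row $M_{j,a}$ of $M_j$, player $j$ takes $q$ copies of
$$x=\gamma\tau\Big(e_a,\ \frac{\varphi}{2h}M_{j,a}\Big).$$
We have $\|x\|_1=\gamma\tau(1+\varphi/2)\le\varphi\|x\|_2$ and $\|x\|_2^2=\gamma^2\tau^2(1+\varphi^2/(4h))\le2\gamma^2\tau^2$.

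Let $M$ be the $pk\times h$ matrix obtained by stacking the $M_j$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. By (T3), with probability at least $0.95$,
$$\|C\|_2\le\gamma^2\tau^2\Big(\frac1k+\frac{\varphi^2\|M\|_2^2}{h^2pk}\Big)\lesssim\gamma^2\tau^2\Big(\frac1k+\frac{\varphi^2}{h^2}+\frac{\varphi^2}{hpk}\Big)\lesssim\frac{\gamma^2\tau^2}r .$$
So $X$ is admissible on this event if $\gamma$ is small enough. The off-diagonal block has
$$\kappa=\frac{q\gamma^2\tau^2\varphi}{2hn}\gtrsim\frac{\tau^2\varphi}{pkh},$$
and (6) yields (8).

*Step 2: two choices of parameters.* In both choices, $p=D/(kh)$. The first is
$$k=\max\{r,\ 2D/(gd)\},\qquad h=\min\{d/2,\ D/k\}.$$
Here $k\le d/2$, and $D/k=\min\{D/r,gd/2\}\ge h_0$. Moreover $p=\max\{1,2D/(kd)\}\le g$ and $pk=\max\{r,2D/d\}\le n/2$. So (7) holds.

The second is
$$h=\max\{h_0,\ 2D/n,\ 2D/(gd)\},\qquad k=\min\{d/2,\ D/h\}.$$
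Here $h\le d/2$, and $D/h=\min\{D/h_0,n/2,gd/2\}\ge r$. Moreover $p=\max\{1,2D/(hd)\}\le g$ and $pk=D/h\le n/2$. So (7) holds again.

In (8), bound $\min\{k,h\}$ by $k$ for the first choice and by $h$ for the second. The better of the two gives
$$\mathcal E(N)\gtrsim\frac{\tau^2\varphi}{\sqrt{DK'}},\qquad K'=\max\Big\{\frac{2D}{gd},\ \min\{r,h_0\},\ \min\Big\{r,\frac{2D}n\Big\}\Big\}.$$

*Step 3: conclusion.* If $D=400N$, then $K'\lesssim K$, because $\min\{r,h_0\}\le\min\{r,\varphi\sqrt r\}$. Hence $\mathcal E(N)\gtrsim\tau^2\varphi/\sqrt{NK}$.

If $D=rh_0$, then $K'=\min\{r,h_0\}$, because $r,h_0\le d/2$ and $r\le n/2$. When $\varphi^2\ge r$, we have $DK'\le r^2h_0=\varphi^2r^2/2$. When $\varphi^2<r$, we have $DK'\le rh_0^2=\varphi^2r^2/4$. In both cases $\mathcal E(N)\gtrsim\tau^2/r=\lambda$. ∎

*Proof of the lower bound in Theorem 4.* We let each vector encode parts of $s$ rows at once, which gains a factor $\sqrt s$. Set
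$$p=\min\{g,\lfloor N/d\rfloor\},\qquad\beta=\frac N{pd},\qquad h=\lfloor d/2\rfloor,$$
$$s=\Big\lfloor\min\Big\{\frac{\varphi^2}4,\ \beta,\ \log_2\frac{4d}{\varphi^2},\ \log_2\frac{nd}{220N}\Big\}\Big\rfloor .$$
Then $\max\{1,N/(gd)\}\le\beta\le\max\{2,d/1600\}$. The assumptions give $s\ge1$ and $s\gtrsim\ell$.

Let $k$ be the least multiple of $s$ that is at least $54\beta$. Then $k\le55\beta\le d/2$. Since $h\ge d/3$, we have $pkh\ge18N\ge8N+40$. Finally let $\eta=\lceil h/2^s\rceil$, so that $\eta\ge\varphi^2/12$ and $\eta2^s\le2d$.

Player $j$ splits the rows of $M_j$ into $k/s$ blocks of $s$ rows. Within a block, the player groups the columns by their sign pattern $\pi\in\{\pm1\}^s$, and cuts each group into as few sets of size at most $\eta$ as possible. A block yields at most $h/\eta+2^s\le2^{s+1}$ sets. For each such set $J$, with pattern $\pi$, define
$$x=\Big(\frac\tau{2\sqrt s}\,\pi,\ \frac{\tau\varphi}{4\eta}\,\mathbf 1_J\Big),$$
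where $\pi$ is placed on the rows of the block. These vectors satisfy
$$\frac{\tau^2}4\le\|x\|_2^2\le\frac{\tau^2}4+\frac{\tau^2\varphi^2}{16\eta}\le\tau^2,\qquad\|x\|_1\le\frac{\tau\sqrt s}2+\frac{\tau\varphi}4\le\frac{\tau\varphi}2\le\varphi\|x\|_2.$$
Since $r=1$, the data are always admissible.

Each player has at most $J_0=2^{s+1}k/s\le110\beta2^s\le n/(2p)$ such vectors, and takes $q=\lfloor n/(2pJ_0)\rfloor\ge n/(4pJ_0)$ copies of each. The matrices $\pi\mathbf 1_J^T$ sum exactly to $M_j$. Therefore
$$\kappa=\frac qn\cdot\frac{\tau^2\varphi}{8\sqrt s\,\eta}\ge\frac{\tau^2\varphi\sqrt s}{64\,pk\,\eta2^s}\gtrsim\frac{\tau^2\varphi\sqrt s}N .$$
Now apply (6), using $ph\gtrsim\min\{gd,N\}$ and $s\gtrsim\ell$. This proves the lower bound.

Under the additional conditions in the last sentence of the theorem, every entry of the minimum defining $\ell$ is $\gtrsim L$, and $N\ge gd$. The two bounds then match. ∎
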